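# Constrained Sampling beyond Log-Concavity: Sharp Thresholds for Primal-Dual Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from the distribution closest to a target in Kullback–Leibler divergence among those satisfying a set of expectation constraints. Existing guarantees ask that every exponential tilt visited by the algorithm be easy to sample. We remove this requirement and determine how much non-convexity can be tolerated. Suppose that the tilted potentials have Hessians at least $-\rho\,\mathrm I$ and that the solution alone satisfies Talagrand's inequality with constant $\alpha$. If $\rho<\alpha$, a single-particle primal-dual Langevin Monte Carlo algorithm (PD-LMC) samples the solution with polynomially many queries. If $\rho>\alpha$, every algorithm needs exponentially many. For quadratic constraints, this places a computational transition exactly where the condition number of the solution equals 3. We also locate the transition for prescribing a mean and a covariance. The upper bounds rest on an entropy identity that uses no mixing property and also gives feasibility and stationarity under non-convex constraints. They require a dual step size much smaller than the primal one. For equal step sizes, a Gaussian example disproves the published convergence theorem for PD-LMC.

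## 1 Introduction

Many requirements on a probabilistic model concern averages. A Bayesian classifier may have to treat two groups alike, or a market model may have to reproduce a hypothetical covariance. Given a target $\pi\propto e^{-f}$ on $\mathbb R^d$, such requirements lead to sampling from the solution $\mu^\star$ of

$$
P^\star=\min_{\mu\in\mathcal P_2(\mathbb R^d)}\mathrm{KL}(\mu\|\pi)\quad\text{subject to}\quad \mathbb E_\mu[g_i]\le0\ \ (i\le I),\qquad \mathbb E_\mu[h_j]=0\ \ (j\le J).\tag{PI}
$$

The solution is an exponential tilt of $\pi$ by an unknown Lagrange multiplier. Liu, Tong, and Liu [2] proposed to learn the multiplier while running Langevin dynamics. Chamon, Karimi, and Korba [1] introduced PD-LMC, in which a single particle drives the multiplier and no expectation is computed.

The analyses known to us assume that all tilts met along the way are log-concave or satisfy a log-Sobolev inequality (LSI). The convexity assumption of [1] excludes nonlinear equality constraints, and LSI constants can decay exponentially with the size of the multiplier. Yet the only tilt we need to sample is $\mu^\star$. This paper determines how far the regularity of $\mu^\star$ can compensate for the non-convexity of the other tilts (Table 1).

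Our contributions are:

- a proof that single-particle PD-LMC is inconsistent at any fixed ratio of step sizes, which disproves the stochastic part of [1, Theorem 3.3] (Proposition 3.1);
- a discrete-time analysis of a corrected algorithm that needs neither convexity nor isoperimetry (Theorem 3.4);
- global convergence whenever the solution's Talagrand constant exceeds the non-convexity of the tilts, and an exponential lower bound for all algorithms beyond that point (Theorem 3.6, our main result);
- guarantees for rate constraints, and sharp thresholds for quadratic and covariance constraints (Section 4).

**Table 1.** Query complexity of (PI).

| Instances | Polynomial (PD-LMC) | Exponential (any algorithm) |
|---|---|---|
| $\rho$-weakly convex tilts, solution with Talagrand constant $\alpha$ | $\rho<\alpha$ | $\rho>\alpha$ |
| Quadratic constraints, solution with condition number $\kappa$ | $\kappa<3$ | $\kappa>3$ |
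| Mean $0$ and covariance $\mathrm I$, with $\tau\mathrm I\preceq\nabla^2f\preceq(\tau+\omega)\mathrm I$ | $\omega<1$ | $\omega>1$ |

## 2 Problem formulation

### 2.1 Background on Langevin Monte Carlo

Let $U\in C^2$ have a Lipschitz gradient and let $\pi_U\propto e^{-U}$ belong to $\mathcal P_2(\mathbb R^d)$. Write $W_2$ for the Wasserstein distance and $\mathrm{FI}(\mu\|\pi_U)=\mathbb E_\mu\|\nabla\log\mu+\nabla U\|^2$ for the relative Fisher information. We use two known inequalities.

The first describes one Langevin step [4], in the form used in [3, proof of Theorem 2]. Let $x\sim\mu\in\mathcal P_2(\mathbb R^d)$, let $\beta\sim\mathcal N(0,\mathrm I)$ be independent of $x$, and let $\mu^t$ be the law of $x^t=x-t\nabla U(x)+\sqrt{2t}\,\beta$. Then

$$
\mathrm{KL}(\mu^\gamma\|\pi_U)+\frac34\int_0^\gamma\mathrm{FI}(\mu^t\|\pi_U)\,dt\le\mathrm{KL}(\mu\|\pi_U)+\int_0^\gamma\mathbb E\|\nabla U(x^t)-\nabla U(x)\|^2dt.\tag{1}
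$$

The second is the HWI inequality [5], [6, Theorem 9.17]. Call $U$ *$\rho$-weakly convex* if $\nabla^2U\succeq-\rho\,\mathrm I$, where $\rho\ge0$. In that case, for $\mu,\mu'\in\mathcal P_2(\mathbb R^d)$,

$$
\mathrm{KL}(\mu\|\pi_U)\le\mathrm{KL}(\mu'\|\pi_U)+W_2(\mu,\mu')\sqrt{\mathrm{FI}(\mu\|\pi_U)}+\frac\rho2W_2^2(\mu,\mu').\tag{2}
$$

We say that $\pi_U$ satisfies $\mathrm{LSI}(\alpha)$, respectively Talagrand's inequality $\mathrm T_2(\alpha)$, if for all $\mu$,

$$
2\alpha\,\mathrm{KL}(\mu\|\pi_U)\le\mathrm{FI}(\mu\|\pi_U),\qquad\text{respectively}\qquad\frac\alpha2W_2^2(\mu,\pi_U)\le\mathrm{KL}(\mu\|\pi_U).\tag{3}
$$

The bound $\nabla^2U\succeq\alpha\mathrm I$ implies $\mathrm{LSI}(\alpha)$, which implies $\mathrm T_2(\alpha)$ [5].

### 2.2 Constrained sampling

Collect the constraints in $c=(g,h):\mathbb R^d\to\mathbb R^n$, with $n=I+J$. Throughout, $f$ and $c$ are $C^2$, $f$ grows at most quadratically, and $\|c(x)\|\le c_0(1+\|x\|^2)$. A *query* at $x$ returns $f$, $c$, and their first two derivatives there. Our algorithms use no second derivatives, except at one point in Theorem 4.2.

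Three examples lie outside the convex theory.

1. **Rate-constrained Bayesian models.** Statistical parity bounds a difference of average predicted probabilities [1]. For logistic regression, this constraint is smooth and Lipschitz, but not convex.
2. **Quadratic constraints.** Prescribing second moments adds a quadratic form of unknown sign to $f$.
3. **Counterfactual covariances.** Asking what a model would look like with a different mean and covariance amounts, after an affine change of variables, to imposing $\mathbb E_\mu[x]=0$ and $\mathbb E_\mu[xx^\top]=\mathrm I$.

### 2.3 Lagrangian duality and stationary pairs

For $\lambda\in\mathcal K=\mathbb R_+^I\times\mathbb R^J$, let $U_\lambda=f+\lambda^\top c$ and define the Lagrangian $L(\mu,\lambda)=\mathrm{KL}(\mu\|\pi)+\lambda^\top\mathbb E_\mu[c]$. When the *tilt* $\mu_\lambda\propto e^{-U_\lambda}$ is normalizable,

$$
L(\mu,\lambda)=\mathrm{KL}(\mu\|\mu_\lambda)+\mathsf d(\lambda),\qquad\mathsf d(\lambda)=-\log\mathbb E_\pi\big[e^{-\lambda^\top c}\big].\tag{4}
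$$

We call $\lambda^\star\in\mathcal K$ a *Lagrange multiplier* if $\mu_{\lambda^\star}$ is feasible and $\lambda^{\star\top}\mathbb E_{\mu_{\lambda^\star}}[c]=0$. By (4), $\mu^\star=\mu_{\lambda^\star}$ is then the unique solution of (PI), and $P^\star=\mathsf d(\lambda^\star)$.

We search for the multiplier in a compact convex set $\Lambda\subset\mathcal K$ contained in the ball $\{\|\lambda\|\le R\}$. A random pair $(\hat\mu,\hat\lambda)\in\mathcal P_2(\mathbb R^d)\times\Lambda$ is *$(\epsilon_p,\epsilon_d)$-stationary* if

$$
\mathbb E\big[\mathrm{FI}(\hat\mu\|\mu_{\hat\lambda})\big]\le\epsilon_p\qquad\text{and}\qquad\max_{\lambda\in\Lambda}\ \mathbb E\big[(\lambda-\hat\lambda)^\top\mathbb E_{\hat\mu}[c]\big]\le\epsilon_d.\tag{5}
$$

The first condition is the notion of stationarity in [3]. It allows $\hat\mu$ to sit in one well of $U_{\hat\lambda}$, far from $\mu_{\hat\lambda}$.

## 3 Primal-dual Langevin Monte Carlo

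For equality constraints, the algorithm of [1] is the case $\eta=\gamma$ of

$$
x_{k+1}=x_k-\gamma\nabla U_{\lambda_k}(x_k)+\sqrt{2\gamma}\,\beta_k,\qquad\lambda_{k+1}=\lambda_k+\eta\,h(x_k),\tag{6}
$$

where the $\beta_k$ are independent standard Gaussians. Its bias does not vanish with the step size.

**Proposition 3.1.** *Let $f(x)=\frac12x^\top Qx$ with $Q\succ0$, and impose $\mathbb E_\mu[w^\top x]=0$ with $w\ne0$, so that $\mu^\star=\pi$. Fix $a>0$ and run (6) with $\eta=a\gamma$, $x_0\sim\pi$, and $\lambda_0=0$. Then $\lim_{\gamma\to0}\lim_{k\to\infty}\mathrm{KL}(\mathrm{Law}(x_k)\|\mu^\star)$ exists. It is zero if and only if $w$ is an eigenvector of $Q$. For $Q=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ and $w=(1,0)^\top$, it equals*

$$
-\frac12\log\Big(1-\frac{2a^2}{(3+2a)^2}\Big).
$$

The proof is in Appendix B. For $a=1$, the limit is $\frac12\log\frac{25}{23}$. The example satisfies the hypotheses of [1, Theorem 3.3], with second moments bounded uniformly in $k$ and in small $\gamma$, so that theorem would make the limit zero.

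The argument in [1] conditions on the past multipliers. However, $\lambda_{k+1}-\lambda_k$ reveals $h(x_k)$, so each dual step changes the conditional law of the particle. The example does not concern the results of [1] for exact dual gradients or for its double-loop method.

Algorithm 1 therefore uses two step sizes. It also starts from a random dual variable and projects lazily, as in dual averaging [7]. Here $\Pi_\Lambda$ is the Euclidean projection. Restarts are used only in Theorem 3.4(ii) and Corollary 4.1.

> **Algorithm 1 (PD-LMC with two step sizes).**
>
> **Inputs:** $\gamma,\eta>0$, restart rate $r\ge0$, and independent $x_0\sim\mu_0$, $\theta_0\sim\mathcal N(0,\frac{R^2}n\mathrm I)$.
>
> **For** $k=0,\dots,K-1$:
> 1. Set $\theta_{k+1}=\theta_k+\eta\,c(x_k)$ and $\lambda_{k+1}=\Pi_\Lambda(\theta_{k+1})$.
> 2. Set $y_{k+1}=x_k-\gamma\nabla U_{\lambda_{k+1}}(x_k)+\sqrt{2\gamma}\,\beta_k$.
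> 3. With probability $1/(1+r\gamma)$, set $x_{k+1}=y_{k+1}$. Otherwise, draw a fresh $x_{k+1}\sim\mu_0$.
>
> **Output:** draw $k\in\{0,\dots,K-1\}$ and $t\in[0,\gamma]$ uniformly. Return $\hat\lambda=\lambda_{k+1}$ and $\hat x=x_k-t\nabla U_{\hat\lambda}(x_k)+\sqrt{2t}\,\beta_k$.

We write $\hat\mu$ for the conditional law of $\hat x$ given $(k,t,\theta_{k+1})$, and $\bar\mu=\mathbb E[\hat\mu]$ for the law of $\hat x$.

### 3.1 PD-LMC with smooth potentials

**Assumption 3.2.** There are $M,m>0$ and $b\ge0$ such that, for all $\lambda\in\Lambda$, $\nabla U_\lambda$ is $M$-Lipschitz and $\langle\nabla U_\lambda(x),x\rangle\ge m\|x\|^2-b$. The law $\mu_0$ has finite entropy and a finite fourth moment.

This assumption allows exponentially small LSI constants. We use it to control the quantities

$$
X=\max\Big\{(\mathbb E_{\mu_0}\|x\|^4)^{1/2},\frac{3b+2d+4}m\Big\},\qquad G=c_0(1+X),\qquad B^2=4M^2X,
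$$

and $\Delta=\sup_\Lambda L(\mu_0,\cdot)-\inf_\Lambda\mathsf d$. Lemma C.1 bounds $\Delta$ polynomially.

The obstacle exposed by Proposition 3.1 is the information that the multiplier gathers about the particle. The next identity shows that the information gained in the dual steps telescopes. Write $\mathsf h$ for differential entropy and $\mathcal I$ for mutual information.

**Lemma 3.3.** *Suppose that $\theta$ and $c(x)$ are square integrable and that $\mathsf h(\theta)$ and $\mathcal I(x;\theta)$ are finite. For $\theta'=\theta+\eta c(x)$, the quantities $\mathsf h(\theta')$ and $\mathcal I(x;\theta')$ are finite, and*

$$
\mathcal I(x;\theta')-\mathcal I(x;\theta)=\mathsf h(\theta')-\mathsf h(\theta).
$$

*Proof.* Given $x$, the update is a translation. Hence $\mathsf h(\theta'|x)=\mathsf h(\theta|x)=\mathsf h(\theta)-\mathcal I(x;\theta)$. The entropy $\mathsf h(\theta')$ is at least this number and is bounded above through its second moment. Now use $\mathcal I(x;\theta')=\mathsf h(\theta')-\mathsf h(\theta'|x)$. ∎

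Since $\mathsf h(\theta_k)$ grows at most logarithmically in $k$, the total cost of this dependence is logarithmic, however slowly the particle mixes.

**Theorem 3.4.** *Under Assumption 3.2, let $\gamma\le m/(2M^2)$ and define*

$$
\mathcal E_p=\frac{\Delta+n\log(1+K\eta G/R)}{K\gamma}+\frac\eta\gamma G^2+M^2(\gamma d+\gamma^2B^2),\qquad\mathcal E_d=\frac{R^2}{K\eta}+\gamma(3B^2+2Md).
$$

*(i) The second condition in (5) holds with $\epsilon_d=\mathcal E_d$. If $r=0$, the first holds with $\epsilon_p=\frac43\mathcal E_p$.*

*(ii) Let $\Lambda=\{\lambda\in\mathcal K:\|\lambda\|\le R\}$. Suppose that $\mathrm{KL}(\mu_0\|\pi)\le C$, $\mathbb E_{\mu_0}[g_i]\le-\delta<0$ for all $i$, and $\mathbb E_{\mu_0}[h]=0$. With $\mathrm{viol}(\mu)=\|([\mathbb E_\mu g]_+,\mathbb E_\mu h)\|$, we have*

$$
\frac34\mathbb E\big[\mathrm{FI}(\hat\mu\|\mu_{\hat\lambda})\big]+rR\,\mathrm{viol}(\bar\mu)+r\delta\sum_{i\le I}\mathbb E[\hat\lambda_i]\le\mathcal E_p+r\,(C+\mathcal E_d+2\eta G^2).\tag{7}
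$$

The proof is in Appendix C. For $\epsilon\le1$, both errors are $O(\epsilon)$ when

$$
\frac1\gamma=\frac{2M^2}m+\frac{M^2d+Md+B^2}\epsilon,\qquad\frac\eta\gamma=\frac\epsilon{G^2},\qquad K\gamma=\widetilde\Theta\Big(\frac{\Delta+n}\epsilon+\frac{R^2G^2}{\epsilon^2}\Big).\tag{8}
$$

Thus the time spent equilibrating the particle and the time spent learning the multiplier add.

### 3.2 PD-LMC with weakly convex potentials

We now show when a stationary pair solves (PI) globally.

**Theorem 3.5.** *Under Assumption 3.2, suppose that $\Lambda$ contains a Lagrange multiplier. Let $(\hat\mu,\hat\lambda)$ be $(\epsilon_p,\epsilon_d)$-stationary and let $\bar\mu=\mathbb E[\hat\mu]$.*

*(i) If $U_\lambda$ is $\rho$-weakly convex for all $\lambda\in\Lambda$ and $\mu^\star$ satisfies $\mathrm T_2(\alpha)$ with $\alpha>\rho$, then*

$$
\mathrm{KL}(\bar\mu\|\mu^\star)\le\frac{2\alpha}{\alpha-\rho}\Big(\frac{\epsilon_p}{\alpha-\rho}+\epsilon_d\Big).
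$$

*(ii) If $U_\lambda$ is convex for all $\lambda\in\Lambda$, then $\mathrm{KL}(\bar\mu\|\mu^\star)\le\big(\epsilon_p\,\mathbb E[W_2^2(\hat\mu,\mu^\star)]\big)^{1/2}+\epsilon_d$.*

*(iii) If $\mu_\lambda$ satisfies $\mathrm{LSI}(\sigma)$ for all $\lambda\in\Lambda$, then $\mathrm{KL}(\bar\mu\|\mu^\star)\le\epsilon_p/(2\sigma)+\epsilon_d$.*

Parts (ii) and (iii) cover, for smooth functions, the two regimes considered in [1], with a single loop and with equality constraints.

In part (i), the particle may be trapped in a deep well of the current potential. Its Lagrangian can then exceed $P^\star$ by at most about $\frac\rho2W_2^2(\hat\mu,\mu^\star)$. The dual player, meanwhile, forces an average excess of at least about $\frac\alpha2W_2^2(\hat\mu,\mu^\star)$. For $\rho<\alpha$, the trap cannot persist.

Our main result is that no algorithm improves on this condition. An *$(\alpha,\rho)$-instance* consists of (PI) and a known set $\Lambda$ containing a Lagrange multiplier, such that:

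- for all $\lambda\in\Lambda$, $U_\lambda$ is $\rho$-weakly convex with an $M$-Lipschitz gradient;
- $\mu^\star$ satisfies $\mathrm T_2(\alpha)$.

The other tilts need not even be normalizable. The *size* of the instance is a known upper bound $N$ on

$$
d,\quad n,\quad R,\quad M,\quad c_0,\quad\alpha,\quad1/\alpha,\quad\|\nabla f(0)\|,\quad\|\nabla c(0)\|,\quad\mathbb E_{\mu^\star}\|x\|^4.
$$

**Theorem 3.6.** *(i) If $\rho<\alpha$, then Algorithm 1, with an explicit confining term added to $f$, attains $\mathrm{KL}(\bar\mu\|\mu^\star)\le\epsilon$ on every $(\alpha,\rho)$-instance in $\mathrm{poly}(N,\frac1{\alpha-\rho},\frac1\epsilon)$ iterations.*

*(ii) Let $0<\zeta\le1/10$ and $d\ge5\cdot10^4/\zeta^2$. There is a finite family of $(1-3\zeta,\,1+5\zeta)$-instances of size $\mathrm{poly}(d/\zeta)$ such that every randomized algorithm making at most $T$ queries has, on one of them, an output law $\mu$ with*

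$$
\mathrm{TV}(\mu,\mu^\star)\ge0.99-(T+1)e^{-c_1\zeta^4d}.
$$

*Here $c_1>0$ is universal. The instances share the same $d$ convex quadratic inequality constraints and satisfy $(1-3\zeta)\mathrm I\preceq\nabla^2U_{\lambda^\star}\preceq(3+3\zeta)\mathrm I$.*

Since $\zeta$ is arbitrary, every fixed ratio $\rho/\alpha>1$ is exponentially hard. Theorems 3.5 and 3.6 are proved in Appendix D.

## 4 Applications

We return to the examples of Section 2.2. Proofs are in Appendix E.

**1. Rate-constrained Bayesian models.** A strictly feasible initial law is enough for feasibility and stationarity.

**Corollary 4.1.** *Suppose that $f$ and $\mu_0$ satisfy Assumption 3.2 with $\Lambda=\{0\}$, that $c$ and $\nabla c$ are Lipschitz, and that $\mu_0$ is as in Theorem 3.4(ii). For $\epsilon\le1$, after a number of iterations polynomial in $1/\epsilon$ and the problem parameters, Algorithm 1 yields a $(2\epsilon,\epsilon)$-stationary pair with*

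$$
\mathrm{viol}(\bar\mu)\le\epsilon\qquad\text{and}\qquad\sum_{i\le I}\mathbb E[\hat\lambda_i]\le\frac{C+2}\delta.
$$

Replacing $g_i$ by $g_i+\epsilon$, with $\epsilon\le\delta/2$, makes $\bar\mu$ satisfy the original inequalities exactly. The corollary applies to fair logistic regression with a Gaussian prior. The constant classifier satisfies parity strictly, so $\mu_0$ can be a narrow Gaussian around it.

**2. Quadratic constraints.** Here a suitable $\Lambda$ can be computed from one Hessian, so only the solution needs to be regular.

**Theorem 4.2.** *Let the components of $c$ be polynomials of degree at most two. Suppose that some Lagrange multiplier satisfies $\|\lambda^\star\|\le R$ and $\alpha\mathrm I\preceq\nabla^2U_{\lambda^\star}\preceq\kappa\alpha\mathrm I$, for known $R,\alpha,\kappa$. Define the size $N$ as above, with $M=2\kappa\alpha$.*

*(i) If $\kappa<3$, PD-LMC attains $\mathrm{KL}(\bar\mu\|\mu^\star)\le\epsilon$ with $\mathrm{poly}(N,\frac1{3-\kappa},\frac1\epsilon)$ queries.*

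*(ii) For fixed $\kappa>3$, total variation error $0.9$ requires $e^{\Omega(d)}$ queries on instances of size $\mathrm{poly}(d)$. This holds even with $d$ equality constraints and a strongly log-concave target whose condition number is arbitrarily close to one.*

**3. Counterfactual covariances.** When the whole covariance is prescribed, the threshold can be read from the target.

**Theorem 4.3.** *Impose $\mathbb E_\mu[x]=0$ and $\mathbb E_\mu[xx^\top]=\mathrm I$. Suppose that $\tau\mathrm I\preceq\nabla^2f\preceq(\tau+\omega)\mathrm I$ for known $\tau,\omega>0$.*

*(i) If $\omega<1$, PD-LMC attains $\mathrm{KL}(\bar\mu\|\mu^\star)\le\epsilon$ with $\mathrm{poly}(d,\tau,\|\nabla f(0)\|,\frac1{1-\omega},\frac1\epsilon)$ queries.*

*(ii) For fixed $\omega>1$, there is $\epsilon_0>0$ such that total variation error $\epsilon_0$ requires $e^{\Omega(d)}$ queries, even when $f$ is even and a Lagrange multiplier exists.*

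The Cramér–Rao inequality gives $\mathrm I\preceq(\tau+\omega)\mathrm{Cov}(\pi)$. Take $\tau=0.005$ and $\omega=1.005$. A counterfactual about a strongly log-concave model can then be exponentially hard although it preserves the mean and raises no variance by more than one percent.

## 5 Conclusion

Constrained sampling remains tractable when the tilts are non-convex, as long as their non-convexity is smaller than the Talagrand constant of the solution. One Langevin particle with a slowly moving multiplier attains this limit, and no algorithm with subexponentially many queries passes it.

We do not settle the boundary cases $\rho=\alpha$, $\kappa=3$, and $\omega=1$. Our upper bounds concern a random iterate and smooth constraints, and we make no claim that their polynomial exponents are optimal.

## A Related work

The closest works are [1], which introduced PD-LMC, and [3], which introduced Fisher information guarantees for unconstrained non-log-concave sampling. Expectation constraints have since been studied for diffusion-based samplers [8, 9]. Other couplings of Langevin chains with parameter updates are analyzed in [10, 11], through ergodicity of the chain at each fixed parameter.

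Recursion (6) discretizes a self-repelling diffusion. Such diffusions have explicit invariant laws when their features are eigenfunctions of the generator [12], and a related bias occurs in non-adiabatic metadynamics [13]. Proposition 3.1 is a Gaussian counterpart of these observations. A different primal-dual Langevin method, for composite potentials, also has a bias governed by its ratio of step sizes [14].

Accounting for mutual information in a free energy balance is standard in the thermodynamics of feedback [15]. Combining HWI with Talagrand's inequality under $\rho<\alpha$ is an idea of Otto and Villani [5], who applied both to one measure. We apply them to different tilts, linked by the dual regret. Trading strong against weak convexity also occurs in Euclidean primal-dual methods [16].

For discrete distributions, maximum entropy computations are closely tied to counting [17]. Our lower bounds hide a region from the oracle, a familiar device for non-log-concave targets (see, e.g., [18]). In Theorem 4.2(ii), by contrast, both the target and the solution are strongly log-concave and the constraints are explicit.

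## B Proof of Proposition 3.1

For $z_k=(x_k,\lambda_k)$, recursion (6) reads

$$
z_{k+1}=(\mathrm I-\gamma A)z_k+\sqrt{2\gamma}\,(\beta_k,0),\qquad A=\begin{pmatrix}Q&w\\-aw^\top&0\end{pmatrix}.
$$

If $(x,\lambda)$ is a complex eigenvector of $A$ with eigenvalue $s$, then $(\operatorname{Re}s)(\|x\|^2+|\lambda|^2/a)=x^*Qx$. Since $x=0$ would force $\lambda=0$, we have $\operatorname{Re}s>0$.

Choose $P\succ0$ with $A^\top P+PA=\mathrm I$. For small $\gamma$, the matrix $\mathrm I-\gamma A$ contracts the squared $P$-norm by a factor $1-\Omega(\gamma)$. The second moments of $z_k$ are therefore bounded uniformly in $k$ and in small $\gamma$. Moreover, the centered Gaussian $z_k$ has a limiting covariance $S_\gamma$, which solves

$$
AS_\gamma+S_\gamma A^\top-\gamma AS_\gamma A^\top=2\operatorname{diag}(\mathrm I,0).
$$

As $\gamma\to0$, $S_\gamma$ tends to the unique solution $\left(\begin{smallmatrix}\Sigma&u\\u^\top&v\end{smallmatrix}\right)$ of the equation with $\gamma=0$, namely

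$$
Q\Sigma+\Sigma Q+wu^\top+uw^\top=2\mathrm I,\qquad Qu+vw=a\Sigma w,\qquad w^\top u=0.
$$

The limiting divergence is $\mathrm{KL}(\mathcal N(0,\Sigma)\|\pi)$, which vanishes exactly when $\Sigma=Q^{-1}$. In that case, the first equation gives $u=0$, and the second makes $w$ an eigenvector of $Q$. Conversely, if $Qw=sw$, then $(\Sigma,u,v)=(Q^{-1},0,a/s)$ solves the system.

In the stated example, substitution verifies

$$
\Sigma=\frac1{3+2a}\begin{pmatrix}3+a&-3\\-3&6+2a\end{pmatrix},\qquad u=\Big(0,\frac{-3a}{3+2a}\Big)^\top,\qquad v=\frac{a(6+a)}{3+2a}.
$$

Thus $\operatorname{tr}(Q\Sigma)=2$ and $\det(Q\Sigma)=1-2a^2/(3+2a)^2$, which gives the formula. ∎

## C Proofs from Section 3.1

**Lemma C.1.** *Under the hypotheses of Theorem 3.4, for all $k$,*

$$
\mathbb E\|c(x_k)\|^2\le G^2\qquad\text{and}\qquad\mathbb E\sup_{\lambda\in\Lambda}\|\nabla U_\lambda(x_k)\|^2\le B^2.
$$

*Moreover, $\Delta\le\int\mu_0\log\mu_0+MX+5Mb/m+2Rc_0+\frac d2\log(4\pi/m)$.*

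We first use the lemma to prove the theorem.

**Proof of Theorem 3.4.** Assumption 3.2 implies $m\le M$, so $\gamma M\le1$. Set $\lambda_0=\Pi_\Lambda(\theta_0)$ and $y_0=x_0$. Since projections are non-expansive,

$$
\|\lambda_{k+1}-\lambda_k\|\le\eta\|c(x_k)\|.\tag{9}
$$

*Step 1: dual regret.* The function $\psi(\theta)=\max_{\lambda\in\Lambda}(\lambda^\top\theta-\frac12\|\lambda\|^2)$ is convex, with gradient $\Pi_\Lambda$. Hence $\psi(\theta_{k+1})-\psi(\theta_k)\le\eta\lambda_{k+1}^\top c(x_k)$. For $\lambda\in\Lambda$, we have $\psi(\theta_K)\ge\lambda^\top\theta_K-R^2/2$. Also, $\mathbb E[\theta_0]=0$ and $\mathbb E[\psi(\theta_0)]\le\frac12\mathbb E\|\theta_0\|^2=R^2/2$. Summing over $k$ gives

$$
\frac1K\sum_{k<K}\mathbb E\big[(\lambda-\lambda_{k+1})^\top c(x_k)\big]\le\frac{R^2}{K\eta}.\tag{10}
$$

Let $x_{k,t}$ denote the output for given $(k,t)$, and let $u=U_\lambda-U_{\lambda_{k+1}}$. This function is independent of $\beta_k$ and has a $2M$-Lipschitz gradient. Taylor's formula and Lemma C.1 give

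$$
\mathbb E[u(x_{k,t})-u(x_k)]\le2tB^2+M(t^2B^2+2td)\le\gamma(3B^2+2Md).\tag{11}
$$

Together, (10) and (11) prove the first claim in (i). If $0\in\Lambda$, then (11) also holds for $u=U_\lambda-U_0=\lambda^\top c$.

*Step 2: free energy balance.* For a random pair $(x,\theta)$, define

$$
\mathcal F(x,\theta)=\mathbb E\big[L\big(\mathrm{Law}(x|\theta),\Pi_\Lambda\theta\big)\big]=\mathrm{KL}(\mathrm{Law}(x)\|\pi)+\mathcal I(x;\theta)+\mathbb E\big[(\Pi_\Lambda\theta)^\top c(x)\big].
$$

We follow $\mathcal F$ through the three steps of the algorithm. The resulting bounds show inductively that all its terms are finite, as Lemma 3.3 requires.

For the dual step, Lemma 3.3 and (9) give

$$
\mathcal F(x_k,\theta_{k+1})\le\mathcal F(x_k,\theta_k)+\mathsf h(\theta_{k+1})-\mathsf h(\theta_k)+\eta G^2.\tag{12}
$$

For the Langevin step, condition on $\theta_{k+1}$. The potential is then fixed, and $\beta_k$ remains independent of $x_k$. Apply (1) and (4), and take expectations. Writing $\Phi_{k,t}=\mathbb E[\mathrm{FI}(\mathrm{Law}(x_{k,t}|\theta_{k+1})\|\mu_{\lambda_{k+1}})]$, we obtain

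$$
\mathcal F(y_{k+1},\theta_{k+1})\le\mathcal F(x_k,\theta_{k+1})-\frac34\int_0^\gamma\Phi_{k,t}\,dt+\gamma M^2(\gamma d+\gamma^2B^2).\tag{13}
$$

For the restart step, $\mathrm{Law}(x_k|\theta_k)=(\mathrm{Law}(y_k|\theta_k)+r\gamma\mu_0)/(1+r\gamma)$. This also holds for $k=0$. Convexity of $L$ in $\mu$ yields

$$
\mathcal F(x_k,\theta_k)\le\mathcal F(y_k,\theta_k)-r\gamma\,\Gamma_k,\qquad\Gamma_k=\mathcal F(x_k,\theta_k)-\mathbb E[L(\mu_0,\lambda_k)].\tag{14}
$$

Sum (12)–(14) over $k<K$. By (4), $\mathcal F(y_0,\theta_0)-\mathcal F(y_K,\theta_K)\le\Delta$. Gaussians maximize entropy at a given second moment, and $(\mathbb E\|\theta_K\|^2)^{1/2}\le R+K\eta G$. Therefore $\mathsf h(\theta_K)-\mathsf h(\theta_0)\le n\log(1+K\eta G/R)$. Dividing by $K\gamma$ gives

$$
\frac34\mathbb E\big[\mathrm{FI}(\hat\mu\|\mu_{\hat\lambda})\big]+\frac rK\sum_{k<K}\Gamma_k\le\mathcal E_p.\tag{15}
$$

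Taking $r=0$ completes (i).

*Step 3: restarts.* Divergence and mutual information are nonnegative. Using (9) and $\|\mathbb E_{\mu_0}[c]\|\le G$, we get

$$
\begin{aligned}
\Gamma_k&\ge\mathbb E\big[\lambda_k^\top(c(x_k)-\mathbb E_{\mu_0}[c])\big]-C\\
&\ge\mathbb E[\lambda_{k+1}^\top c(x_k)]+\delta\sum_{i\le I}\mathbb E[\lambda_{k+1,i}]-C-2\eta G^2.
\end{aligned}
$$

By (10), and (11) with $u=\lambda^\top c$, the average over $k$ of $\mathbb E[\lambda_{k+1}^\top c(x_k)]$ is at least

$$
\max_{\lambda\in\Lambda}\lambda^\top\mathbb E_{\bar\mu}[c]-\mathcal E_d=R\,\mathrm{viol}(\bar\mu)-\mathcal E_d.
$$

Substitution in (15) proves (7). ∎

**Proof of Lemma C.1.** By Assumption 3.2, $U_\lambda$ has a minimizer of squared norm at most $b/m$. Hence $\|\nabla U_\lambda(x)\|\le M(\|x\|+\sqrt{b/m})$. For $\gamma\le m/(2M^2)$, it follows that

$$
\|x-\gamma\nabla U_\lambda(x)\|^2\le(1-\gamma m)\|x\|^2+3\gamma b.
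$$

For fixed $y$, we have $\mathbb E\|y+\sqrt{2\gamma}\beta_k\|^4\le(\|y\|^2+2\gamma(d+2))^2$. Minkowski's inequality then gives

$$
(\mathbb E\|y_{k+1}\|^4)^{1/2}\le(1-\gamma m)(\mathbb E\|x_k\|^4)^{1/2}+\gamma(3b+2d+4).
$$

Both this step and the restart preserve the bound $\mathbb E\|x_k\|^4\le X^2$. The first two claims follow.

Let $s_0^2=2b/m$. The radial derivative of $U_\lambda$ at radius $s$ is at least $ms/2$ for $s\ge s_0$, and at least $-2Ms_0$ otherwise. Together with smoothness, this gives

$$
\frac m4\|x\|^2-\frac{9Mb}{2m}\le U_\lambda(x)-U_\lambda(0)\le M\|x\|^2+\frac{Mb}{2m}.
$$

Insert these bounds and $|U_\lambda(0)-U_{\lambda'}(0)|\le2Rc_0$ into

$$
L(\mu_0,\lambda)-\mathsf d(\lambda')=\int\mu_0\log\mu_0+\mathbb E_{\mu_0}[U_\lambda]+\log\int e^{-U_{\lambda'}}.\qquad∎
$$

## D Proofs from Section 3.2

### D.1 Upper bounds

**Proof of Theorem 3.5.** Write $W=W_2(\hat\mu,\mu^\star)$, $F=\mathrm{FI}(\hat\mu\|\mu_{\hat\lambda})$, and $Y=(\lambda^\star-\hat\lambda)^\top\mathbb E_{\hat\mu}[c]$. By (5), $\mathbb E[F]\le\epsilon_p$ and $\mathbb E[Y]\le\epsilon_d$. By convexity of the divergence, it suffices to bound $\mathbb E[\mathrm{KL}(\hat\mu\|\mu^\star)]$.

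Identity (4) at $\lambda^\star$ gives

$$
\mathrm{KL}(\hat\mu\|\mu^\star)=L(\hat\mu,\hat\lambda)-P^\star+Y.\tag{16}
$$

Since $\mu^\star$ is feasible, $P^\star\ge L(\mu^\star,\hat\lambda)\ge\mathsf d(\hat\lambda)$. The right side of (16) is thus at most $\mathrm{KL}(\hat\mu\|\mu_{\hat\lambda})+Y$, which proves (iii).

For the other parts, apply (2) to the potential $U_{\hat\lambda}$ and the measures $\hat\mu,\mu^\star$:

$$
\mathrm{KL}(\hat\mu\|\mu^\star)\le L(\hat\mu,\hat\lambda)-L(\mu^\star,\hat\lambda)+Y\le W\sqrt F+\frac\rho2W^2+Y.\tag{17}
$$

For $\rho=0$, Cauchy–Schwarz gives (ii). For (i), use $W\sqrt F\le\frac{\alpha-\rho}4W^2+\frac F{\alpha-\rho}$ and then $\mathrm T_2(\alpha)$ to obtain

$$
\mathrm{KL}(\hat\mu\|\mu^\star)\le\frac{\alpha+\rho}{2\alpha}\mathrm{KL}(\hat\mu\|\mu^\star)+\frac F{\alpha-\rho}+Y.
$$

The divergence is almost surely finite by (17). Rearrange and take expectations. ∎

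**Proof of Theorem 3.6(i).** Let $\phi_0\in C^2(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\phi_0''(y)=2\min(y,1)$ for $y\ge0$. Then $0\le\phi_0(y)\le y_+^2$ and $2y-1\le\phi_0'(y)\le2y_+$.

For $D\ge1$, put $V(x)=\alpha\phi_0(\|x\|-D)$. This function satisfies $0\preceq\nabla^2V\preceq2\alpha\mathrm I$ and $0\le V(x)\le\alpha\|x\|^4/D^2$. Since $\rho<\alpha$,

$$
\langle\nabla(U_\lambda+V)(x),x\rangle\ge\alpha\|x\|^2-\big(N+N^2+\alpha(2D+1)\big)\|x\|.
$$

Thus $f+V$ and $\mu_0=\mathcal N(0,\mathrm I)$ satisfy Assumption 3.2, with $m=\alpha/2$ and all constants polynomial in $N$ and $D$. Run Algorithm 1 on $f+V$ with $r=0$.

The modified Lagrangian is $L(\mu,\lambda)+\mathbb E_\mu[V]$ up to a constant, and $U_\lambda+V$ is $\rho$-weakly convex. Since $V\ge0$, inequality (17) remains valid with the Fisher information of the modified problem and an additional term $\mathbb E_{\mu^\star}[V]\le\alpha N/D^2$. Therefore

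$$
\mathrm{KL}(\bar\mu\|\mu^\star)\le\frac{2\alpha}{\alpha-\rho}\Big(\frac{\epsilon_p}{\alpha-\rho}+\epsilon_d+\frac{\alpha N}{D^2}\Big).
$$

Choose $D$ first, and then $\gamma,\eta,K$ according to (8), to make this at most $\epsilon$. By Lemma C.1, all the choices are polynomial. ∎

### D.2 Lower bound

**Lemma D.1.** *Fix $c$. Suppose that a random $f$ agrees to second order with a fixed function outside a random set $\mathcal A$, and that $\mathbb P(x\in\mathcal A)\le\varepsilon$ for every fixed $x$. The output of any algorithm making at most $T$ queries lies in $\mathcal A$ with probability at most $(T+1)\varepsilon$.*

*Proof.* Fix the algorithm's random seed and answer its queries using the fixed function. This produces at most $T+1$ points, including the output, that are independent of $\mathcal A$. If none lies in $\mathcal A$, the run on $f$ is identical. Apply a union bound. ∎

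**Proof of Theorem 3.6(ii).** Set

$$
\xi=\frac\zeta{100},\qquad p=\lceil4/\xi^2\rceil,\qquad q=\lfloor d/p\rfloor,\qquad\ell=\frac{6+2\sqrt p}\xi,\qquad D=\ell\sqrt q.
$$

Then $q\ge1$ and $d\le2pq$, so $6+\sqrt{2d}\le\xi D$. The constraint functions are

$$
c_i(x)=x_i(x_i-\ell)-1,\qquad i=1,\dots,d.
$$

Form $q$ disjoint blocks of $p$ coordinates. Let $S$ contain one uniformly chosen coordinate from each block, independently across blocks, and put $v=\mathbf 1_S/\sqrt q$. We will hide the solution near the vertex $\ell\mathbf 1_S=Dv$.

*Step 1: the potentials.* Let $\phi\in C^2(\mathbb R)$ vanish on $(-\infty,0]$, with $\phi''(y)=2[\min(y,1,3D+1-y)]_+$. Then $\phi$ grows at most linearly and $0\le\phi'(y)\le2y_+$. Also, $|\phi'(y)-2y_+|\le1$ for $y\le3D$. With $\langle x\rangle=\sqrt{1+\|x\|^2}$, define

$$
\Psi(x)=\phi\big(v^\top x-\xi\langle x\rangle\big),\qquad\mathcal A=\{x:v^\top x>\xi\langle x\rangle\}.
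$$

For $w=v-\xi x/\langle x\rangle$, we have $\nabla\Psi=\phi'w$ and $\nabla^2\Psi=\phi''ww^\top-\xi\phi'\,\nabla^2\langle x\rangle$. Since $\|w-v\|\le\xi$, $\phi'\le2\|x\|$, and $0\preceq\nabla^2\langle x\rangle\preceq\mathrm I/\langle x\rangle$, it follows that

$$
-2\xi\,\mathrm I\preceq\nabla^2\Psi\preceq2vv^\top+6\xi\,\mathrm I.\tag{18}
$$

Let $\vartheta=\sqrt{q/(d-q)}\le1$. For $|s-1|\le\zeta$ and $|t|\le\zeta\vartheta$, define

$$
U^{s,t}(x)=\frac12\|x\|^2-\Psi(x)+s\sum_{i\in S}c_i(x)+t\sum_{i\notin S}c_i(x),\qquad\mu^{s,t}\propto e^{-U^{s,t}}.
$$

The matrix $vv^\top$ is dominated by the coordinate projection onto $S$. Hence (18) gives

$$
(1-3\zeta)\mathrm I\preceq\nabla^2U^{s,t}\preceq(3+3\zeta)\mathrm I.\tag{19}
$$

*Step 2: the location of $\mu^{s,t}$.* Put

$$
u=\frac{\mathbf 1_{S^c}}{\sqrt{d-q}},\qquad\sigma_1=\frac s{2s-1},\qquad\sigma_2=\frac t{\vartheta(1+2t)},\qquad z=D(\sigma_1v+\sigma_2u).
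$$

Both $|\sigma_1-1|$ and $|\sigma_2|$ are at most $1/8$, so $\|z\|\le2D$. Direct substitution gives $\nabla U^{s,t}(z)=2\sigma_1Dv-\nabla\Psi(z)$. By the bounds on $\phi'$,

$$
\|\nabla U^{s,t}(z)\|\le1+2\xi\langle z\rangle+2\xi\|z\|\le3+8\xi D.
$$

Let $x\sim\mu^{s,t}$ and $e=x-z$. Integration by parts gives $\mathbb E\langle\nabla U^{s,t}(x),e\rangle=d$. By (19), $\frac12\mathbb E\|e\|^2\le d+\|\nabla U^{s,t}(z)\|(\mathbb E\|e\|^2)^{1/2}$. Consequently,

$$
(\mathbb E\|e\|^2)^{1/2}\le2(3+8\xi D)+\sqrt{2d}\le17\xi D.\tag{20}
$$

If $\|e\|\le D/2$, then $v^\top x\ge3D/8>\xi\langle x\rangle$. Markov's inequality therefore yields

$$
\mu^{s,t}(\mathcal A)\ge1-(34\xi)^2\ge0.99.\tag{21}
$$

*Step 3: exact feasibility.* Expanding around $z$,

$$
\begin{aligned}
\sum_{i\in S}c_i(x)&=\frac{s(1-s)}{(2s-1)^2}D^2+(2\sigma_1-1)D\,v^\top e+\|e_S\|^2-q,\\
\vartheta\sum_{i\notin S}c_i(x)&=-\frac{t(1+t)}{\vartheta(1+2t)^2}D^2+(2\vartheta\sigma_2-1)D\,u^\top e+\vartheta\|e_{S^c}\|^2-\vartheta(d-q).
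\end{aligned}
$$

By (20) and $d\le\xi^2D^2$, the last three terms of each line have a total expectation of magnitude at most $22\xi D^2<\zeta D^2/2$.

The leading term of the first line has opposite signs at $s=1\pm\zeta$, with magnitude at least $\zeta D^2/2$. The same is true of the second line at $t=\pm\zeta\vartheta$. The two expectations are continuous in $(s,t)$. By the Poincaré–Miranda theorem, they vanish simultaneously at some point of the rectangle. Fix that point.

The law $\mu^{s,t}$ is invariant under permutations within $S$ and within $S^c$. Hence $\mathbb E_{\mu^{s,t}}[c_i]=0$ for every $i$.

*Step 4: the instances.* Impose $\mathbb E_\mu[c_i]\le0$ for all $i$, and take

$$
f=\frac12\|x\|^2-\Psi-2\zeta\sum_ic_i,\qquad\Lambda=[0,2]^d.
$$

Since $\Psi$ grows at most linearly, $\pi\in\mathcal P_2(\mathbb R^d)$. By Step 3, $\lambda^\star=(s+2\zeta)\mathbf 1_S+(t+2\zeta)\mathbf 1_{S^c}\in\Lambda$ is a Lagrange multiplier and $\mu^\star=\mu^{s,t}$.

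By (18), every $U_\lambda$ with $\lambda\in\Lambda$ is $(1+5\zeta)$-weakly convex and has a $6$-Lipschitz gradient. By (19), $\mu^\star$ satisfies $\mathrm T_2(1-3\zeta)$. Strong log-concavity and (20) bound its fourth moment, so the size is $\mathrm{poly}(d/\zeta)$.

*Step 5: hiding.* Fix $x\ne0$. The sum $\mathbf 1_S^\top x$ has $q$ independent terms, each bounded in absolute value by the norm of the corresponding block of $x$. Its mean is at most $\sqrt{q/p}\,\|x\|\le\xi\sqrt q\,\|x\|/2$. Hoeffding's inequality gives

$$
\mathbb P(x\in\mathcal A)\le e^{-q\xi^2/8}\le e^{-\xi^4d/80}.
$$

Also, $0\notin\mathcal A$, and $\Psi$ vanishes to second order outside $\mathcal A$. By Lemma D.1, there is an $S$ for which the output lies in $\mathcal A$ with probability at most $(T+1)e^{-\xi^4d/80}$. Comparison with (21) completes the proof. ∎

## E Proofs from Section 4

**Proof of Corollary 4.1.** Take $R=(C+2)/\epsilon$, $r=1/R$, and $\Lambda$ as in Theorem 3.4(ii). Since $c$ and $\nabla c$ are Lipschitz, Assumption 3.2 holds on $\Lambda$ with $m$ halved and with $M,b$ polynomial in $R$. By (8), polynomially many iterations ensure $\mathcal E_p\le r$ and $\mathcal E_d+2\eta G^2\le\epsilon$. The right side of (7) is then at most $r(C+2)=\epsilon$, and each term on the left is nonnegative. ∎

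**Proof of Theorem 4.2.** *(i)* One query at the origin determines the compact convex set

$$
\Lambda=\{\lambda\in\mathcal K:\|\lambda\|\le R,\ \alpha\mathrm I\preceq\nabla^2U_\lambda(0)\preceq\kappa\alpha\mathrm I\},
$$

which contains $\lambda^\star$. Projection onto $\Lambda$ is a semidefinite program and needs no further queries. Since $U_\lambda-U_{\lambda^\star}$ has a constant Hessian,

$$
\nabla^2U_\lambda(x)=\nabla^2U_\lambda(0)+\nabla^2U_{\lambda^\star}(x)-\nabla^2U_{\lambda^\star}(0).
$$

For $\lambda\in\Lambda$, this matrix lies between $(2-\kappa)\alpha\mathrm I$ and $(2\kappa-1)\alpha\mathrm I$. Apply Theorem 3.6(i) with $\rho=(\kappa-2)_+\alpha$, for which $\alpha-\rho\ge(3-\kappa)\alpha/2$.

*(ii)* Use the construction of Appendix D.2, with $\zeta$ small enough that $(3+3\zeta)/(1-3\zeta)\le\kappa$. Impose $\mathbb E_\mu[c_i]=0$ for all $i$, and take

$$
f=\frac12\|x\|^2-\Psi+\frac1\zeta\sum_ic_i.
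$$

By (18), $f$ is strongly convex with condition number at most $1+2\zeta$. The vector $(s-1/\zeta)\mathbf 1_S+(t-1/\zeta)\mathbf 1_{S^c}$ is a Lagrange multiplier, so the solution is still $\mu^{s,t}$. Step 5 applies unchanged. ∎

**Proof of Theorem 4.3.** *(i)* Let $f_0=f-\frac\tau2\|x\|^2$, so that $0\preceq\nabla^2f_0\preceq\omega\mathrm I$. Up to constants, the tilted potentials are

$$
U(x)=f_0(x)+\nu^\top x+\tfrac12x^\top Hx,
$$

where $(\nu,H-\tau\mathrm I)$ is the multiplier of $c(x)=(x,\frac12(xx^\top-\mathrm I))$.

Maximize the dual function over $\nu\in\mathbb R^d$ and $H\succeq\frac{1-\omega}2\mathrm I$, where it is smooth. Evaluating the Lagrangian at $\mathcal N(z,\mathrm I/4)$ with $\|z\|\le1/2$ bounds the dual function by a constant minus $\|\nu\|/2+\operatorname{tr}(H)/4$. The maximum is therefore attained.

Optimality in $\nu$ shows that the corresponding tilt has mean zero. Optimality under positive semidefinite increments of $H$ shows that its covariance satisfies $\Sigma\preceq\mathrm I$. The Cramér–Rao inequality now gives

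$$
\mathrm I\preceq\Sigma^{-1}\preceq\mathbb E[\nabla^2U]\preceq H+\omega\mathrm I.
$$

Thus $H\succeq(1-\omega)\mathrm I$. The maximizer is interior, so $\Sigma=\mathrm I$ and we have found a Lagrange multiplier.

The Brascamp–Lieb inequality $\Sigma\preceq H^{-1}$ gives $H\preceq\mathrm I$. The identity $\mathbb E[\nabla U]=0$ gives $\|\nu\|\le\|\nabla f(0)\|+\sqrt d$. Let these bounds on $(\nu,H)$ define $\Lambda$. The solution is $(1-\omega)$-strongly log-concave and centered, so its fourth moment is polynomially bounded. Theorem 3.6(i) applies with $\alpha=1-\omega$ and $\rho=0$.

*(ii)* Let $w=(1+\omega)/2>1$. Choose $s\in(0,1)$ with $ws^2>-\log(1-s^2)$. Then choose $\xi\in(0,s/2)$ small enough that

$$
2\delta_0:=w(s-2\xi)^2+\log(1-s^2)>0.
$$

Let $v_1,\dots,v_d$ be a uniformly random orthonormal basis. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $\phi_0$ from Appendix D.1, define

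$$
\Psi_0(x)=\sum_{i=1}^d\phi_0\big(|v_i^\top x|-\xi\sqrt d\big),\qquad\Psi(x)=\chi\Big(\xi\log\frac{\|x\|}{2\sqrt d}\Big)\Psi_0(x).
$$

We have $0\le\Psi_0\le\|x\|^2$, $\|\nabla\Psi_0\|\le2\|x\|$, and $0\preceq\nabla^2\Psi_0\preceq2\mathrm I$. The cutoff factor has gradient $O(\xi/\|x\|)$ and Hessian $O(\xi/\|x\|^2)$. Hence, for a universal $C_1$,

$$
-2C_1\xi\,\mathrm I\preceq\nabla^2\Psi\preceq2(1+C_1\xi)\mathrm I,\qquad0\le\Psi\le4e^{2/\xi}d.
$$

Decrease $\xi$ if necessary so that $w(1+2C_1\xi)\le\omega$. Then the even function

$$
f(x)=\frac{\tau+w(1+C_1\xi)}2\|x\|^2-\frac w2\Psi(x)
$$

satisfies the required Hessian bounds.

A Lagrange multiplier exists. Indeed, write the tilted potentials as $\frac12x^\top Hx+\nu^\top x-\frac w2\Psi$ with $H\succ0$. Since $\Psi$ is bounded, the dual function differs by a bounded amount from $\frac12(\log\det H-\operatorname{tr}H-\nu^\top H^{-1}\nu)$. The latter has compact superlevel sets in this open domain, so the dual function has an interior maximizer.

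For feasible $\mu$,

$$
\mathrm{KL}(\mu\|\pi)=\mathrm{KL}(\mu\|\mathcal N(0,\mathrm I))-\frac w2\mathbb E_\mu[\Psi]+\text{const}.\tag{22}
$$

The uniform mixture $\mu'$ of the $2d$ Gaussians $\mathcal N(\pm s\sqrt d\,v_i,(1-s^2)\mathrm I)$ is feasible. By convexity, $\mathrm{KL}(\mu'\|\mathcal N(0,\mathrm I))\le-\frac d2\log(1-s^2)$.

Under each component, with probability tending to one as $d\to\infty$, we have $\|x\|\le2\sqrt d$ and $|v_i^\top x|\ge(s-\xi)\sqrt d$. Thus $\mathbb E_{\mu'}[\Psi]\ge((s-2\xi)^2-o(1))d$. Comparing $\mu^\star$ with $\mu'$ in (22) gives $w\,\mathbb E_{\mu^\star}[\Psi]\ge\delta_0d$ for large $d$.

Finally, $\Psi$ vanishes to second order outside

$$
\mathcal A=\Big\{x:\|x\|<2e^{1/\xi}\sqrt d,\ \max_i|v_i^\top x|>\xi\sqrt d\Big\}.
$$

It follows that $\mu^\star(\mathcal A)\ge\delta_0/(4we^{2/\xi})=:2\epsilon_0$. For fixed $x$, concentration on the sphere gives

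$$
\mathbb P(x\in\mathcal A)\le2d\exp\big(-\xi^2e^{-2/\xi}d/8\big).
$$

By Lemma D.1, an algorithm with total variation error at most $\epsilon_0$ on all these instances must make $e^{\Omega(d)}$ queries. ∎
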